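\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\init{\mathcal{E}}
\def\one{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for Stochastic Gradient Methods for Wide Two-Layer Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Physics informed neural networks (PINNs) are usually trained by stochastic gradient methods. A theorem of Jin and Wu states that, for the Poisson equation and a wide two-layer network, stochastic gradient descent and stochastic gradient flow stay near the initialization with high probability and reduce the loss at a linear rate. In this work, we give a short and self-contained proof. One scalar bound per neuron defines a norm in which the mini-batch gradient and the variation of the Jacobian are both easy to estimate. No pathwise comparison with the initial loss, sub-Weibull concentration or exponential martingale is needed. We retain the class of activations, the rates and the probabilities, and require a smaller width. One hypothesis has to be corrected: the step size bound printed for the discrete scheme grows with the width, and we show that the statement is false in that range. Our bound is optimal in its dependence on the smallest eigenvalue of the Gram matrix.
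\end{abstract}

\maketitle

\section{Introduction}

Neural networks are now a common ansatz for the numerical solution of partial differential equations (PDEs). A physics informed neural network (PINN) \cite{Raissi} is trained by minimizing the squared residuals of the equation and of the boundary condition at finitely many points. This loss is nonconvex in the parameters, so it is not clear in advance that a gradient method will make it small.

For wide networks, the question can be studied through the neural tangent kernel \cite{Jacot}. In regression, Du et al \cite{Du} showed that the neurons move so little under gradient descent (GD) that a Gram matrix remains positive definite, which forces linear convergence. Oymak and Soltanolkotabi \cite{OS} treated GD and stochastic gradient descent (SGD) for nonlinear least-squares problems whose Jacobian varies little on a Euclidean ball. Under a local Polyak--{\L}ojasiewicz inequality, An and Lu \cite{AnLu} analyzed SGD, and Lugosi and Nualart \cite{LN} analyzed its diffusion model, the stochastic gradient flow (SGF).

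For PINNs, the residuals contain derivatives of the network and hence unbounded powers of the Gaussian weights. The convergence of GD was proved by Gao, Gu and Ng \cite{GGN}; see \cite{Xu,Lyu} for later work. Jin and Wu \cite{JW} considered SGD and SGF for the Poisson equation, with locally Lipschitz activations and arbitrary batch sizes. Their argument proceeds through fourteen lemmas. It relies on a concentration inequality for sub-Weibull variables, a pathwise bound $L(t)\lesssim L(0)$ on the loss and, for SGF, It\^o's formula for $\log L$ with an exponential martingale. For the $\tanh$ activation, Gao \cite{Gao} recently analyzed Adam and, in an appendix, SGD, aiming at sharper widths and at step sizes that reflect the batch size. That analysis controls the Euclidean and the neuronwise displacements separately and uses a martingale maximal inequality. We do not pursue these refinements.

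The contribution of this work is a short proof of the main theorem of Jin and Wu \cite[Theorem 2.1]{JW}, in the quantitative forms \cite[Theorems 3.1 and 4.1]{JW}. There are three simplifications. First, the PDE and the activation enter only through one number $k_r$ per neuron. Since only a lower bound on the Gram matrix is needed, elementary inequalities for bounded scalar variables then suffice at the initialization. Second, in the norm defined by the $k_r$, the estimate that keeps the Gram matrix positive also controls the nonlinear error of an SGD step. The decay of the loss thus follows by expanding one square. Third, the Hessian of the loss is bounded on the whole neighborhood of the initialization, however large the loss is there, and It\^o's formula can be applied to $L$ itself.

One clause of \cite[Theorem 3.1]{JW} cannot be kept. It permits SGD step sizes that tend to infinity with the width, and in that range the assertion is false. We prove the theorem under a corrected step size bound, and show by an example that this bound has the right order. The other clauses, and all of \cite[Theorem 4.1]{JW}, are obtained as stated or in a stronger form; see Remarks \ref{rmk:compare}, \ref{rmk:step} and \ref{rmk:flow}.

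Several ingredients are borrowed. The averaged Jacobian under a bounded deviation condition is from \cite{OS}. Contracting the stopped loss and then summing the step lengths is the scheme of \cite{AnLu}, also followed in \cite{JW}, and \cite{LN} has its continuous analogue. Taking the maximum over the neurons before the expectation, and the Cauchy--Schwarz step that removes the batch sizes, are from \cite{JW}. The small curvature of wide networks is emphasized in \cite{LZB}, and our grouping of the neurons imitates the median-of-means device \cite{NY}.

Section \ref{sec:pre} contains the setting and the estimates that depend only on the initialization. Sections \ref{sec:sgd} and \ref{sec:sgf} treat SGD and SGF, Section \ref{sec:ex} gives the example, and Section \ref{sec:concl} concludes. All proofs are in the appendices; the convergence proof occupies Appendices \ref{app:pre}--\ref{app:sgf}. We write $[m]=\{1,\dots,m\}$, and $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Constants hidden in $\lesssim$, $\gtrsim$ and $\approx$ depend only on the parameters $\gamma,A,\ell$ below and on a bound for the data $f,g$ at the sampling points.

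\section{Preliminary}\label{sec:pre}

\subsection{Physics informed neural networks}

Consider the problem $\Delta u=f$ in a bounded domain $\Omega\subset\R^d$, with $u=g$ on $\partial\Omega$. Fix points $x_1,\dots,x_{n_1}\in\Omega$ and $y_1,\dots,y_{n_2}\in\partial\Omega$ of norm at most one, and let $n=n_1+n_2$. With $\wt x=(x,1)$, the network and the loss are
\begin{gather*}
\phi(x;\theta)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top\wt x),\qquad \theta=(\theta_r)_{r\in[m]},\quad \theta_r=(w_r,a_r)\in\R^{d+1}\times\R,\\
L(\theta)=\frac1{2n_1}\sum_{p=1}^{n_1}\big(\Delta\phi(x_p;\theta)-f(x_p)\big)^2+\frac{\gamma}{2n_2}\sum_{q=1}^{n_2}\big(\phi(y_q;\theta)-g(y_q)\big)^2,
\end{gather*}
where $\gamma>0$. We work under \cite[Assumption 2.1]{JW}, which reads as follows.

\begin{assumption}\label{ass:act}
{\rm(i)} The variables $w_r(0)\sim\mathcal N(0,I_{d+1})$ and $a_r(0)\sim\mathrm{Unif}\{-1,1\}$, $r\in[m]$, are independent.

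{\rm(ii)} There are $A>0$, $\ell\ge0$ and constants $1\le C_M\le A(1+M^\ell)$ such that, for $M>0$ and $j=0,1,2,3$, the function $\sigma^{(j)}$ is $C_M$-Lipschitz on $[-M,M]$ and $|\sigma^{(j)}(0)|\le C_M$.
\end{assumption}

We treat the interior and the boundary terms together. For $v\in\R^{d+1}$, let $\hat v$ be $v$ with its last entry replaced by zero. For $p\in[n_1]$ and $q\in[n_2]$, set
\begin{align*}
\psi_p(v,a)&=\sqrt2\,a|\hat v|^2\sigma''(v^\top\wt x_p), & b_p&=\sqrt2 f(x_p), & \omega_p&=1/(2n_1),\\
\psi_{n_1+q}(v,a)&=\sqrt{2\gamma}\,a\,\sigma(v^\top\wt y_q), & b_{n_1+q}&=\sqrt{2\gamma}\,g(y_q), & \omega_{n_1+q}&=1/(2n_2).
\end{align*}
Then $\sum_i\omega_i=1$ and
\begin{equation}\label{eq:F}
L=\tfrac12|F|^2,\qquad F_i(\theta)=\sqrt{\omega_i}\Big(\frac1{\sqrt m}\sum_{r=1}^m\psi_i(\theta_r)-b_i\Big),\quad i\in[n].
\end{equation}

A mini-batch consists of nonempty random families $\mathcal I$ of interior indices and $\mathcal J$ of boundary indices, with repetitions allowed. The mini-batch loss $\wt L$ replaces the two averages in $L$ by averages over $\mathcal I$ and $\mathcal J$. Let $\xi_i$ be the multiplicity of the index $i$, multiplied by $n_1/|\mathcal I|$ or $n_2/|\mathcal J|$, respectively. Then
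\begin{equation}\label{eq:xi}
\wt L=\frac12\sum_{i=1}^n\xi_iF_i^2,\qquad \xi_i\ge0,\qquad \sum_{i=1}^n\xi_i\omega_i=1.
\end{equation}
We allow any unbiased sampling rule, i.e., any rule with $\E\xi_i=1$ for all $i$, and write $\Xi=\diag(\xi_i)$.

\subsection{The idea of convergence analysis}

Let $J(\theta)$ be the Jacobian of $F$, so that $\nabla L=J^\top F$ and $\nabla\wt L=J^\top\Xi F$. The Gram matrix is $G=JJ^\top$. Its mean $G^\infty=\E\,G(\theta(0))$ does not depend on $m$.

\begin{assumption}\label{ass:gram}
$\lambda:=\lambda_{\min}(G^\infty)>0$.
\end{assumption}

Separating the derivatives in $w$ and $a$ gives $G^\infty=G_w^\infty+G_a^\infty$. In \cite{JW}, the smallest eigenvalues $\lambda_w,\lambda_a$ of both summands are assumed positive. This implies Assumption \ref{ass:gram}, with $\lambda\ge\lambda_\theta:=\lambda_w+\lambda_a$.

For a step size $\eta>0$, the two algorithms are
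\begin{align}
\mathrm{SGD}:&\quad\theta(t+1)=\theta(t)-\eta\nabla\wt L(\theta(t)),\label{eq:sgd}\\
\mathrm{SGF}:&\quad\mathrm d\theta(t)=-\nabla L(\theta(t))\dd t+\sqrt\eta\,\Sigma(\theta(t))^{1/2}\dd W_t.\label{eq:sgf}
\end{align}
Here SGD draws an independent batch at each step, $\Sigma$ is the covariance matrix of $\nabla\wt L$, and $W$ is a standard Wiener process. Given radii $R_w,R_a>0$, define
\[
Q=\{\theta:\ |w_r-w_r(0)|\le R_w,\ |a_r-a_r(0)|\le R_a\text{ for all }r\in[m]\},\qquad S=\inf\{t:\theta(t)\notin Q\}.
\]
We write $L(t)=L(\theta(t))$. In statements about the training, the initialization is fixed, and $\P$ and $\E$ refer to the batches or to $W$.

\begin{theorem}[informal statement]\label{thm:informal}
Under Assumptions \ref{ass:act} and \ref{ass:gram} (and $\sigma\in C^4$ for SGF), for suitable radii, large $m$ and small $\eta$, the following holds with high probability over the initialization. The event $S=\infty$ has high probability, and
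\[
\E[L(t)\one_{S=\infty}]\le(1-\eta\lambda/2)^tL(0)\quad\text{for SGD},\qquad \E[L(t)\one_{S=\infty}]\le e^{-\lambda t/2}L(0)\quad\text{for SGF}.
\]
\end{theorem}

The set $Q$ is convex. Hence an SGD step that stays in $Q$ changes $F$ to exactly $(I-\eta\bar JJ^\top\Xi)F$, where $\bar J$ is an average of Jacobians at points of $Q$. We bound $\bar J-J$ using only the diameter of $Q$, and ignore the length of the step. Every error term is then proportional to $L$, and no a priori bound on $L$ is required.

\subsection{Static randomness}

Fix $\delta,\wt\delta\in(0,1)$, and put
\[
\Lambda=\log\frac n\delta,\qquad B=1+\sqrt{2(d+1)\log\frac{2m(d+1)}\delta},\qquad \kappa=c_0C_Bd,\qquad K=c_0C_BB^2,
\]
with $c_0$ given by the next lemma. Note that $\Lambda\ge\log2$ and $\kappa\le K$. The numbers $\kappa$ and $K$ bound the size of a typical neuron and of the largest neuron.

\begin{lemma}\label{lem:neuron}
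There are a constant $c_0\lesssim1$ and i.i.d.\ variables $k_r>0$, each a nondecreasing function of $|w_r(0)|$, with the following properties. On $U_r=\{(v,a):|v-w_r(0)|\le\frac12,\ |a|\le2\}$,
\begin{equation}\label{eq:env}
|\psi_i|\le k_r,\qquad|\nabla\psi_i|\le k_r,\qquad\nabla\psi_i\text{ is $k_r$-Lipschitz},\qquad i\in[n].
\end{equation}
Moreover, $\E k_r^4\le(\kappa/2)^4$, $\P(k_r>K)\le\delta/(2m)$, $\max_i|b_i|\le\kappa$ and $\lambda\le\kappa^2$.
\end{lemma}

From now on, Assumptions \ref{ass:act} and \ref{ass:gram} are in force, and the radii and the width satisfy
\begin{equation}\label{eq:width}
R_w,R_a\le\frac{\lambda}{40\kappa^2},\qquad m\ge m_0:=\Big(\frac{32K\kappa}{\wt\delta\lambda R}\Big)^2\Lambda,\qquad\text{with }R=\min\{R_w,R_a\}.
\end{equation}
Both radii are at most $1/40$. Hence $\theta_r\in U_r$ whenever $\theta\in Q$, and
\begin{equation}\label{eq:mlarge}
m_0\ge10^6\Lambda K^2\kappa^2/\lambda^2\ge10^6\Lambda\max\{\kappa^4/\lambda^2,\ K^2/\kappa^2\}.
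\end{equation}

\begin{lemma}\label{lem:init}
With probability at least $1-3\delta$ over the initialization,
\[
\max_rk_r\le K,\qquad\frac1m\sum_{r=1}^mk_r^2\le\kappa^2,\qquad\sqrt{2L(0)}\le4\kappa\sqrt\Lambda,\qquad\lambda_{\min}(G(\theta(0)))\ge\frac34\lambda.
\]
\end{lemma}

Denote this event by $\init$. For $z=(z_r)_{r\in[m]}$ with $z_r\in\R^{d+2}$, define
\[
\|z\|_*=\max_r\frac{\sqrt m\,|z_r|}{k_r}\qquad\text{and}\qquad|z|_\infty=\max_r|z_r|.
\]
On $\init$, the definitions give
\begin{equation}\label{eq:norms}
|z|\le\kappa\|z\|_*,\qquad|z|_\infty\le\frac K{\sqrt m}\|z\|_*,\qquad\frac{8K\sqrt{2L(0)}}{\lambda\sqrt{m_0}}\le\wt\delta R.
\end{equation}
The next lemma serves both algorithms.

\begin{lemma}\label{lem:Q}
On $\init$, the following hold for all $\theta,\theta'\in Q$ and all $z$.
\begin{itemize}
\item[(i)] $|J(\theta)z|\le\kappa^2\|z\|_*$ and $|(J(\theta)-J(\theta'))z|\le\kappa^2|\theta-\theta'|_\infty\|z\|_*\le\frac\lambda8\|z\|_*$.
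\item[(ii)] $\E\|\nabla\wt L(\theta)\|_*^2\le2L(\theta)$ and $\|\nabla L(\theta)\|_*^2\le2L(\theta)$.
\item[(iii)] $|\nabla L(\theta)|^2\ge\lambda L(\theta)$.
\end{itemize}
\end{lemma}

\section{Convergence Analysis of SGD}\label{sec:sgd}

We first estimate a single step. The proofs for this section are in Appendix \ref{app:sgd}.

\begin{lemma}\label{lem:step}
Suppose that $\init$ occurs and $\eta\le\lambda/(4\kappa^4)$. For $\theta\in Q$ and $\theta^+=\theta-\eta\nabla\wt L(\theta)$,
\[
\E[L(\theta^+)\one_{\theta^+\in Q}]\le(1-\eta\lambda/2)L(\theta).
\]
\end{lemma}

The expected lengths of the steps taken before the exit are therefore bounded by a geometric sequence. Summing it gives the theorem.

\begin{theorem}\label{thm:sgd}
Let Assumptions \ref{ass:act} and \ref{ass:gram} and condition \eqref{eq:width} hold, and let
\begin{equation}\label{eq:eta}
\eta\le\frac{\lambda}{4\kappa^4}=\frac{\lambda}{4c_0^4C_B^4d^4}.
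\end{equation}
With probability at least $1-3\delta$ over the initialization, SGD satisfies $\P(S=\infty)\ge1-\wt\delta$ and
\[
\E[L(t)\one_{S=\infty}]\le\E[L(t)\one_{S>t}]\le(1-\eta\lambda/2)^tL(0),\qquad t\in\mathbb N.
\]
\end{theorem}

\begin{remark}\label{rmk:compare}
Let $\mu=\min\{\lambda_w,\lambda_a\}$. The radii and the width in \cite[Theorems 3.1 and 4.1]{JW} are
\begin{equation}\label{eq:JW}
R_w,R_a\approx\frac{\mu}{C_B^2d^3},\qquad m\gtrsim\max\Big\{\frac{C_B^4d^6\Lambda^3}{\mu^2},\ \frac{C_B^8d^9B^6\Lambda}{\wt\delta^2\lambda_\theta^2\mu^2}\Big\},
\end{equation}
with a sufficiently small constant in the radii. These radii are allowed in \eqref{eq:width}, so we may use the same stopping time $S$. For them,
\[
m_0\approx\frac{C_B^8d^8B^4\Lambda}{\wt\delta^2\lambda^2\mu^2}.
\]
Since $\lambda\ge\lambda_\theta$, condition \eqref{eq:JW} implies \eqref{eq:width}, and our bound implies the rate $(1-\eta\lambda_\theta/2)^t$ and the probability $1-4\delta$ stated there. The quantity $m_0$ grows at most like a power of $\log m$, so the condition holds for all large $m$.
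\end{remark}

\begin{remark}\label{rmk:step}
The step size condition printed in \cite[Theorem 3.1]{JW} is
\begin{equation}\label{eq:JWeta}
\eta\lesssim\frac{\lambda_\theta}{C_B^3B^9}\sqrt{\frac m{L(0)}}.
\end{equation}
For large $m$ it admits $\eta=4/\lambda_\theta$, for which the asserted bound at $t=1$ is $-L(0)$. The discrepancy arises in the proof of \cite[Lemma 3.2]{JW}, where the second moment of the increment of the residual is given a factor $1/m$ that the preceding line does not yield. Without this factor, that argument requires $\eta\lesssim\lambda_\theta/(C_B^4B^{12})$. This range is contained in \eqref{eq:eta}, because $B^2\ge d$. Section \ref{sec:ex} shows that a restriction of order $\lambda$ is necessary.
\end{remark}

\begin{remark}\label{rmk:relu}
The activation $\mathrm{ReLU}^3$ is listed as an example in \cite{JW}, although its third derivative jumps, so that Assumption \ref{ass:act}(ii) fails. Theorem \ref{thm:sgd} holds for it as well, with $1-4\delta$ in place of $1-3\delta$; see Appendix \ref{app:relu}.
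\end{remark}

\section{Continuous Time Model}\label{sec:sgf}

In this section we assume in addition that $\sigma\in C^4$, so that $L\in C^2$. This is weaker than the local Lipschitz condition on $\sigma^{(4)}$ imposed in \cite[Section 4]{JW}. As in that work, we take as given a solution of \eqref{eq:sgf} up to its blow-up time. Blow-up cannot occur before the exit from the compact set $Q$. The counterpart of Lemma \ref{lem:step} is a bound on the drift of $L(t)$. The proofs are in Appendix \ref{app:sgf}.

\begin{lemma}\label{lem:drift}
Suppose that $\init$ occurs and $\eta\le\lambda/(6K^2\kappa^2)$. Then, on $Q$,
\[
\tr\Sigma\le2\kappa^2L\qquad\text{and}\qquad-|\nabla L|^2+\frac\eta2\tr(\Sigma\nabla^2L)\le-\frac\lambda2L.
\]
\end{lemma}

\begin{theorem}\label{thm:sgf}
Let Assumptions \ref{ass:act} and \ref{ass:gram} and condition \eqref{eq:width} hold, let $\sigma\in C^4$, and let $\eta\le1/(\lambda m_0)$. With probability at least $1-3\delta$ over the initialization, SGF satisfies $\P(S=\infty)\ge1-\wt\delta$ and
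\[
\E[L(t)\one_{S=\infty}]\le\E[L(t)\one_{S>t}]\le e^{-\lambda t/2}L(0),\qquad t\ge0.
\]
\end{theorem}

\begin{remark}\label{rmk:flow}
For the radii in \eqref{eq:JW}, the condition on $\eta$ reads $\eta\lesssim\wt\delta^2\lambda\mu^2/(C_B^8d^8B^4\Lambda)$. It follows from the condition $\eta\lesssim\wt\delta^2\lambda_\theta\mu^2/(C_B^8d^9B^6\Lambda)$ of \cite[Theorem 4.1]{JW}. Thus Theorem \ref{thm:sgf} contains that theorem as stated.
\end{remark}

\section{An example on the step size}\label{sec:ex}

Let $\Omega=(-1,1)$, $f=g=0$, $\gamma=1$ and $\sigma=\sin$, with $C_M=1$. Take the points $x_1=h$, $x_2=-h$ and $y_1=1$. Each batch consists of $y_1$ and one uniformly chosen interior point. Here $\kappa$ is an absolute constant, so \eqref{eq:eta} reads $\eta\le c\lambda$ with $c$ independent of $h$. The following result is proved in Appendix \ref{app:ex}.

\begin{proposition}\label{prop:ex}
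In this example, $\lambda_w,\lambda_a>0$ for $0<h<1$, and $\lambda\to0$ as $h\to0$. There are $C_0,h_0>0$ with the following property. For every $0<h<h_0$ and every fixed $\eta>C_0\lambda$, there are $\rho>1$ and $p_0>0$ such that, for all large $m$,
\[
0<L(0)<1\qquad\text{and}\qquad\E L(1)>\rho L(0)
\]
with probability at least $p_0$ over the initialization.
\end{proposition}

Choose $\delta<p_0/4$, and choose $\wt\delta$ with $(1-2\wt\delta)\rho>1$. The first batch takes two values, each with probability $\frac12$. Hence, for the initializations in the proposition, $\P(S=\infty)\ge1-\wt\delta$ implies
\[
\E[L(1)\one_{S=\infty}]\ge(1-2\wt\delta)\,\E L(1)>L(0).
\]
The conclusion of the convergence theorem therefore fails, whatever the radii, although \eqref{eq:JWeta} and the width condition in \eqref{eq:JW} hold for large $m$. On this family, \eqref{eq:eta} is optimal up to an absolute constant.

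\section{Concluding remarks and discussions}\label{sec:concl}

We have derived the linear convergence of SGD and SGF for wide two-layer PINNs from one bound per neuron. The Poisson equation is used only in Lemma \ref{lem:neuron}, so for another linear problem with $\lambda>0$ only that lemma has to be checked again. The positivity of $\lambda$ remains a hypothesis, as in \cite{JW}; see \cite{JW2,Lyu} for studies of this eigenvalue. We do not claim that the width, or the dependence of the step size on $d$ and $C_B$, is optimal. The example uses the smallest batches, and does not exclude larger steps for larger batches, cf.\ \cite{Gao}.

\appendix

\section{Proofs for section \ref{sec:pre}}\label{app:pre}

\subsection{Proof of Lemma \ref{lem:neuron}}

We may take $C_M=A(1+M^\ell)$ for $M>B$. Write $w=w_r(0)$ and $M=\max\{B,1+\sqrt2|w|\}$. Omitting the arguments $v^\top\wt x_p$ and $v^\top\wt y_q$, we have
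\[
\nabla\psi_p=\sqrt2\,\big(a|\hat v|^2\sigma'''\wt x_p+2a\sigma''\hat v,\ |\hat v|^2\sigma''\big),\qquad\nabla\psi_{n_1+q}=\sqrt{2\gamma}\,\big(a\sigma'\wt y_q,\ \sigma\big).
\]
On $U_r$ these arguments lie in $[-M,M]$, because $|\wt x_p|,|\wt y_q|\le\sqrt2$. On this interval, $|\sigma(s)|\le C_M(1+|s|)$, the derivatives $\sigma',\sigma'',\sigma'''$ are bounded by $C_M$, and all four functions are $C_M$-Lipschitz. The product rule gives \eqref{eq:env} with
\[
k_r=c_1C_M(2+|w|)^2,\qquad c_1=c_1(\gamma).
\]

Let $D=d+1$, $\tau=\log(2mD/\delta)$ and $H=\{M>B\}=\{|w|^2>D\tau\}$. Consider the $D$ sums of squares of two cyclically adjacent coordinates of $w$. Each has the $\chi^2_2$ law, so it exceeds $2\tau$ with probability $e^{-\tau}$, and their average is $2|w|^2/D$. Hence $\P(H)\le De^{-\tau}=\delta/(2m)$. Outside $H$, we have $k_r\le4c_1C_BB^2$.

Since $\tau\ge\log4>1$, the Chernoff bound for $\chi_D^2$ also gives $\P(H)\le e^{-cD}$ with an absolute constant $c>0$. On $H$ we have $k_r\lesssim(2+|w|)^{\ell+2}$. Gaussian moment bounds and the Cauchy--Schwarz inequality now yield
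\[
\E k_r^4\lesssim C_B^4\,\E(2+|w|)^8+\big(\E(2+|w|)^{8\ell+16}\big)^{1/2}\P(H)^{1/2}\lesssim C_B^4D^4+D^{2\ell+4}e^{-cD/2}\lesssim C_B^4d^4.
\]
A sufficiently large $c_0$ gives the stated bounds on $k_r$ and $b_i$. Finally, $G(\theta(0))=\frac1m\sum_rX_r$, where
\begin{equation}\label{eq:X}
X_r=\Big(\sqrt{\omega_i\omega_j}\,\big\langle\nabla\psi_i(\theta_r(0)),\nabla\psi_j(\theta_r(0))\big\rangle\Big)_{i,j}\succeq0,\qquad\|X_r\|_F\le\tr X_r\le k_r^2.
\end{equation}
The $X_r$ are i.i.d.\ with mean $G^\infty$, so $\lambda\le\E k_r^2\le\kappa^2$. \qed

\subsection{Proof of Lemma \ref{lem:init}}

If $Z_j\in[0,1]$ are independent, then $\E e^{Z_j}\le1+2\E Z_j\le e^{2\E Z_j}$, and Markov's inequality gives
\begin{equation}\label{eq:tail}
\P\Big(\sum_jZ_j>2\sum_j\E Z_j+\Lambda\Big)\le e^{-\Lambda}=\frac\delta n\le\frac\delta2.
\end{equation}

\emph{The neurons.} By a union bound, $\max_rk_r\le K$ except with probability $\delta/2$. Apply \eqref{eq:tail} to $Z_r=\min\{k_r^2/K^2,1\}$. Outside a further event of probability at most $\delta/2$, we obtain from \eqref{eq:mlarge}
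\[
\frac1m\sum_rk_r^2\le\frac{\kappa^2}2+\frac{K^2\Lambda}m\le\kappa^2.
\]

\emph{The loss.} Condition on weights $w_r(0)$ for which the last bound holds. Then $m^{-1/2}\sum_r\psi_i(\theta_r(0))=\sum_ra_r(0)\beta_{ir}$, with fixed coefficients satisfying $\sum_r\beta_{ir}^2\le\kappa^2$. By Hoeffding's inequality \cite{Hoeffding}, such a sum of random signs exceeds $s$ in modulus with probability at most $2e^{-s^2/(2\kappa^2)}$. Take $s=2\kappa\sqrt\Lambda$ and a union bound over $i$. Except with probability $2ne^{-2\Lambda}\le\delta$, we get $|F(\theta(0))|\le2\kappa\sqrt\Lambda+\kappa\le4\kappa\sqrt\Lambda$.

\emph{The Gram matrix.} Form $N=\lfloor m/\nu\rfloor$ disjoint groups of $\nu=\lceil16\kappa^4/\lambda^2\rceil$ neurons. By \eqref{eq:mlarge}, $N\ge8\Lambda+6$. Let $Y_j$ be the average of the matrices \eqref{eq:X} over the $j$th group, and put $Z_j=(1-\lambda_{\min}(Y_j)/\lambda)_+$. These variables are independent, and they lie in $[0,1]$ because $Y_j\succeq0$. By Weyl's inequality and the independence of the $X_r$,
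\[
\E Z_j\le\frac1\lambda\E\|Y_j-G^\infty\|_F\le\frac1\lambda\Big(\frac{\E k_r^4}\nu\Big)^{1/2}\le\frac1{16}.
\]
Thus \eqref{eq:tail} gives $\sum_jZ_j\le N/8+\Lambda$, except with probability $\delta/2$. The neurons outside the groups contribute positive semidefinite matrices, so
\[
\lambda_{\min}(G(\theta(0)))\ge\frac\nu m\sum_{j=1}^N\lambda(1-Z_j)\ge\lambda\,\frac{7N/8-\Lambda}{N+1}\ge\frac34\lambda.
\]
The exceptional probabilities add up to less than $3\delta$. \qed

\subsection{Proof of Lemma \ref{lem:Q}}

(i) By \eqref{eq:F} and \eqref{eq:env},
\begin{equation}\label{eq:Jz}
|(J(\theta)z)_i|=\sqrt{\frac{\omega_i}m}\,\Big|\sum_r\langle\nabla\psi_i(\theta_r),z_r\rangle\Big|\le\sqrt{\omega_i}\,\Big(\frac1m\sum_rk_r^2\Big)\|z\|_*\le\sqrt{\omega_i}\,\kappa^2\|z\|_*.
\end{equation}
Square and sum over $i$. The same computation applies to $J(\theta)-J(\theta')$, with $|\nabla\psi_i(\theta_r)-\nabla\psi_i(\theta_r')|\le k_r|\theta-\theta'|_\infty$. By \eqref{eq:width}, $\kappa^2|\theta-\theta'|_\infty\le3\lambda/40\le\lambda/8$.

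(ii) For $u\in\R^n$, the $r$th block of $J(\theta)^\top\Xi u$ is $m^{-1/2}\sum_i\xi_i\sqrt{\omega_i}\,u_i\nabla\psi_i(\theta_r)$. By \eqref{eq:env}, \eqref{eq:xi} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:JT}
\|J(\theta)^\top\Xi u\|_*^2\le\Big(\sum_i\xi_i\sqrt{\omega_i}\,|u_i|\Big)^2\le\sum_i\xi_iu_i^2,\qquad\text{and likewise}\qquad\|J(\theta)^\top u\|_*\le|u|.
\end{equation}
Take $u=F(\theta)$ and use $\E\xi_i=1$.

(iii) Write $J=J(\theta)$, $J_0=J(\theta(0))$ and $F=F(\theta)$. By Lemma \ref{lem:init}, part (i) and \eqref{eq:JT},
\[
|J^\top F|^2=|J_0^\top F|^2+\big\langle F,(J-J_0)(J+J_0)^\top F\big\rangle\ge\frac34\lambda|F|^2-\frac\lambda8\cdot2|F|^2=\lambda L(\theta).
\]
Since $\nabla L=J^\top F$, this is the assertion. \qed

\section{Proofs for section \ref{sec:sgd}}\label{app:sgd}

\subsection{Proof of Lemma \ref{lem:step}}

Let $z=\nabla\wt L(\theta)$, and evaluate $F$, $J$ and $L$ at $\theta$. Define $\bar J=\int_0^1J(\theta-s\eta z)\dd s$ if $\theta^+\in Q$, and $\bar J=J$ otherwise. In the first case, $F(\theta^+)=F-\eta\bar Jz$. In both cases, $\bar J$ is an average of Jacobians at points of $Q$. Hence Lemma \ref{lem:Q}(i) gives, for every batch,
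\[
L(\theta^+)\one_{\theta^+\in Q}\le\frac12|F-\eta\bar Jz|^2\le L-\eta\langle\nabla L,z\rangle+\frac{\eta\lambda}8|F|\,\|z\|_*+\frac{\eta^2\kappa^4}2\|z\|_*^2.
\]
We have $\E z=\nabla L$ and $|F|=\sqrt{2L}$. By Lemma \ref{lem:Q}(ii) and (iii), the expectation of the right-hand side is at most
\[
\Big(1-\eta\lambda+\frac{\eta\lambda}4+\eta^2\kappa^4\Big)L\le\Big(1-\frac{\eta\lambda}2\Big)L,
\]
where the last step uses $\eta\kappa^4\le\lambda/4$. \qed

\subsection{Proof of Theorem \ref{thm:sgd}}

Fix an initialization in $\init$, and note that $\eta\lambda\le1/4$. The event $\{S>t\}$ is determined by the first $t$ batches, and $\one_{S>t+1}=\one_{S>t}\one_{\theta(t+1)\in Q}$. Conditioning on these batches and applying Lemma \ref{lem:step}, we obtain by induction
\[
\E[L(t)\one_{S>t}]\le(1-\eta\lambda/2)^tL(0).
\]
A path that leaves $Q$ has length at least $R$ in the norm $|\cdot|_\infty$, counting the step by which it exits. By \eqref{eq:norms}, Lemma \ref{lem:Q}(ii) and the Cauchy--Schwarz inequality,
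\begin{align*}
R\,\P(S<\infty)&\le\sum_{t\ge0}\E\big[|\theta(t+1)-\theta(t)|_\infty\one_{S>t}\big]\le\frac{\eta K}{\sqrt m}\sum_{t\ge0}\big(2\E[L(t)\one_{S>t}]\big)^{1/2}\\
&\le\frac{\eta K\sqrt{2L(0)}}{\sqrt m}\sum_{t\ge0}\Big(1-\frac{\eta\lambda}4\Big)^t=\frac{4K\sqrt{2L(0)}}{\lambda\sqrt m}\le\wt\delta R.
\end{align*}
Thus $\P(S=\infty)\ge1-\wt\delta$. \qed

\section{Proofs for section \ref{sec:sgf}}\label{app:sgf}

\subsection{Proof of Lemma \ref{lem:drift}}

By \eqref{eq:norms} and Lemma \ref{lem:Q}(ii), $\tr\Sigma\le\E|\nabla\wt L|^2\le2\kappa^2L$. Next,
\[
\nabla^2L=J^\top J+\sum_iF_i\nabla^2F_i.
\]
The first term has norm at most $\kappa^2$, by \eqref{eq:norms} and \eqref{eq:JT}. The second is block diagonal, with blocks $m^{-1/2}\sum_i\sqrt{\omega_i}F_i\nabla^2\psi_i(\theta_r)$. On $Q$, \eqref{eq:F} and \eqref{eq:env} give the crude bound
\[
|F_i|\le\sqrt{\omega_i}\Big(\frac1{\sqrt m}\sum_rk_r+\kappa\Big)\le2\kappa\sqrt{\omega_im}.
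\]
The powers of $m$ cancel, and each block has norm at most $2\kappa K$. Therefore $\|\nabla^2L\|_2\le3K^2$, and
\[
\frac\eta2\tr(\Sigma\nabla^2L)\le3\eta K^2\kappa^2L\le\frac\lambda2L.
\]
Lemma \ref{lem:Q}(iii) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sgf}}

Fix an initialization in $\init$. By \eqref{eq:mlarge}, $\eta\le1/(\lambda m_0)\le\lambda/(6K^2\kappa^2)$. By It\^o's formula and Lemma \ref{lem:drift}, the process $e^{\lambda(t\wedge S)/2}L(t\wedge S)$ has nonpositive drift. Its stochastic integral has mean zero, because $Q$ is compact and so the integrand is bounded on finite time intervals. Since $L\ge0$, it follows that
\[
\E[L(t)\one_{S>t}]\le e^{-\lambda t/2}L(0).
\]
On $\{S\le t\}$, continuity gives $|\theta(t\wedge S)-\theta(0)|_\infty\ge R$. We estimate the drift in \eqref{eq:sgf} by \eqref{eq:norms} and Lemma \ref{lem:Q}(ii), and the noise by $|\cdot|_\infty\le|\cdot|$ and the It\^o isometry:
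\begin{align*}
R\,\P(S\le t)&\le\frac K{\sqrt m}\int_0^t\big(2\E[L(s)\one_{S>s}]\big)^{1/2}\dd s+\Big(2\eta\kappa^2\int_0^t\E[L(s)\one_{S>s}]\dd s\Big)^{1/2}\\
&\le\sqrt{2L(0)}\,\Big(\frac{4K}{\lambda\sqrt m}+\kappa\sqrt{\frac{2\eta}\lambda}\Big)\le\frac{8K\sqrt{2L(0)}}{\lambda\sqrt{m_0}}\le\wt\delta R.
\end{align*}
Letting $t\to\infty$ gives $\P(S<\infty)\le\wt\delta$. \qed

\section{Proof for section \ref{sec:ex}}\label{app:ex}

Write $v=(\alpha,\beta)$. Then $\psi_p=-\sqrt2\,a\alpha^2\sin(\alpha x_p+\beta)$ for $p=1,2$, and $\psi_3=\sqrt2\,a\sin(\alpha+\beta)$. If $u$ is in the kernel of $G_a^\infty$ or of $G_w^\infty$, then the derivative of $\sum_i\sqrt{\omega_i}u_i\psi_i$ in $a$ or in $\beta$, respectively, vanishes identically. In either case,
\[
\alpha^2\big(u_1e^{\mathrm i\alpha h}+u_2e^{-\mathrm i\alpha h}\big)=\sqrt2\,u_3e^{\mathrm i\alpha}\qquad\text{for all }\alpha\in\R.
\]
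For $h>0$ this forces $u=0$, so $\lambda_w,\lambda_a>0$. For $h=0$ it shows that the kernel of $G^\infty$ is spanned by $u^0=(1,-1,0)/\sqrt2$.

The matrix $G^\infty$ is continuous in $h$. As $h\to0$, we thus have $\lambda\to0$, and a unit eigenvector $u$ for $\lambda$ tends to $u^0$ up to sign. The matrix $\Xi$ is $\diag(2,0,1)$ or $\diag(0,2,1)$, so $\Xi u^0$ is not a multiple of $u^0$. Hence there are $C_0,h_0>0$ with $\E|G^\infty\Xi u|^2\ge2/C_0$ for $0<h<h_0$. For $\eta>C_0\lambda$,
\begin{equation}\label{eq:grow}
\E|u-\eta G^\infty\Xi u|^2\ge1-2\eta\lambda+2\eta^2/C_0>1.
\end{equation}
Fix such $h$ and $\eta$, and choose $\rho$ strictly between $1$ and the left-hand side.

Now let $m\to\infty$. By the law of large numbers, $G(\theta(0))\to G^\infty$ in probability. By the central limit theorem, $F(\theta(0))$ converges in law to $Z\sim\mathcal N(0,G_a^\infty)$. Apply Lemmas \ref{lem:init} and \ref{lem:Q} with fixed admissible radii and arbitrary fixed tolerances $\delta,\wt\delta$. This is possible for large $m$, since $K=O(\log m)$. On $\init$, \eqref{eq:JT} gives $\|\nabla\wt L(\theta(0))\|_*^2\le4L(0)=O(1)$ for both batches. By \eqref{eq:norms}, $|\theta(1)-\theta(0)|_\infty\to0$. So $\theta(1)\in Q$ for large $m$, and Lemma \ref{lem:Q}(i) yields
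\[
F(\theta(1))=\big(I-\eta G(\theta(0))\Xi\big)F(\theta(0))+o(1).
\]
As $\delta$ was arbitrary, the error tends to zero in probability. Consequently, $(2L(0),2\E L(1))$ converges in law to $(|Z|^2,\E_\Xi|Z-\eta G^\infty\Xi Z|^2)$. By \eqref{eq:grow}, this pair lies in the open set $\{(s,s'):0<s<2,\ s'>\rho s\}$ when $Z$ is close to $u$. That has positive probability, because $G_a^\infty$ is nonsingular. The portmanteau theorem proves Proposition \ref{prop:ex}. \qed

\section{Generalization to the cubic rectifier}\label{app:relu}

We prove the claim of Remark \ref{rmk:relu}. Let $\sigma(s)=\max\{s,0\}^3$, $\sigma'''(s)=6\cdot\one_{s>0}$ and $C_M=6(1+M^2)$. Along any segment, $F$ is continuous and piecewise smooth, and the identity $F(\theta^+)=F-\eta\bar Jz$ remains valid. In Lemma \ref{lem:neuron}, only the Lipschitz bound for $\nabla\psi_p$, $p\in[n_1]$, is affected. It still holds on each side of the hyperplane $v^\top\wt x_p=0$. The proof of Theorem \ref{thm:sgd} uses this bound only to obtain
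\begin{equation}\label{eq:osc}
|(J(\theta)-J(\theta'))z|\le\tfrac\lambda8\|z\|_*,\qquad\theta,\theta'\in Q.
\end{equation}

To recover \eqref{eq:osc}, we count the neurons that can cross a hyperplane, as in \cite{Du}. Let $\chi_{rp}$ be the indicator of the event $|w_r(0)^\top\wt x_p|\le R_w|\wt x_p|$, so that $\E\chi_{rp}\le R_w$. Given the component of $w_r(0)$ orthogonal to $\wt x_p$, the variable $k_r$ is nondecreasing and $\chi_{rp}$ is nonincreasing in $|w_r(0)^\top\wt x_p|$. Hence $\E[k_r^2\chi_{rp}]\le R_w\kappa^2/4$. Apply \eqref{eq:tail} to $\min\{k_r^2/K^2,1\}\chi_{rp}$ for each $p$. On $\init$, outside an event of probability at most $\delta$, we get
\[
\frac1m\sum_rk_r^2\chi_{rp}\le\frac{R_w\kappa^2}2+\frac{K^2\Lambda}m\le R_w\kappa^2\le\frac\lambda{40},\qquad p\in[n_1],
\]
where we used \eqref{eq:width} and $\lambda\le\kappa^2$. For $\theta,\theta'\in Q$, we have
\[
|\nabla\psi_p(\theta_r)-\nabla\psi_p(\theta_r')|\le k_r|\theta-\theta'|_\infty+2k_r\chi_{rp}.
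\]
The computation \eqref{eq:Jz} now gives \eqref{eq:osc}, with the constant $3\lambda/40+2\lambda/40=\lambda/8$. \qed

\end{document}
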